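# Two Singletons Are Enough: Finite-Sample Dominance in Pairwise Experiments without Distributional Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units leave a pairwise experiment, the paired estimator averages the differences in the complete pairs and ignores the singletons. Using the singletons improves precision in large samples. Their weight must be learned from the data, however, and at a fixed sample size the result can be arbitrarily worse than ignoring them. This paper asks whether that risk can be removed. Attrition is independent, while outcome distributions and treatment effect heterogeneity are unrestricted. With at least four complete pairs, the paired estimator can be uniformly improved in mean squared error if and only if each arm contains a singleton. Moreover, one family of estimators improves on it at all such sample sizes and attains the nonparametric efficiency bound in the limit. Every uniform improvement is biased.

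## 1 Introduction

Attrition splits a pairwise experiment into complete pairs and singletons. Fukumoto (2022) and Bai et al. (2024) study what is estimated when the singletons are kept or dropped. Heß and Schmidt (2026) assume independent attrition, so that the choice affects only precision. Under constant effects, they show that inverse-variance weighting of the paired and singleton estimators improves on both standard analyses.

Their comparison needs known weights or a large sample. Section 3.1 shows that, at any fixed sample size, their estimator with weights computed from post-treatment outcomes can have arbitrarily larger mean squared error (MSE) than the paired estimator. A researcher who will not restrict the outcome distribution therefore seems to have a defense for dropping the singletons: any rule for using them might do harm somewhere. This paper asks whether that defense is valid.

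The closest finite-sample results concern the estimation of a common mean. Following Graybill and Deal (1959), Brown and Cohen (1974) show that the mean of two or more normal observations can be uniformly improved using three or more observations from a second normal population. Bhattacharya (1980) sharpens their conditions, and Cohen (1976) treats other location families. Spiess (2017) improves on least squares for a treatment effect when errors and controls are normal. These results restrict the shape of the distribution.

Without such restrictions, earlier work points the other way. The sample mean is admissible in the nonparametric model (Meeden, Ghosh, and Vardeman 1985). Asymptotically harmless uses of unlabeled data can hurt in finite samples (Mani et al. 2025). Efficient estimators for incomplete data are available (Robins, Rotnitzky, and Zhao 1994; Berrett 2024), but to my knowledge none is known to beat the complete-case mean for every distribution at a fixed sample size.

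The contribution has three parts. First, four complete pairs and one singleton in each arm make the paired estimator inadmissible (Proposition 2). The only assumption on outcomes is that the paired estimator has finite variance. Second, this guarantee is compatible with full asymptotic efficiency, and hence with matching the oracle of Heß and Schmidt (Proposition 3). Third, singletons in both arms are necessary, and so is bias (Proposition 4).

Section 2 gives the model and the basic correction. Section 3 states the results, beginning with a simple estimator for bounded outcomes. Section 4 concludes, and the appendix contains the proofs.

## 2 Setting

### 2.1 Model and Data Generating Process

Let $Y_{p,T}$ and $Y_{p,C}$ be the outcomes of the treated and control members of pair $p$. The vectors $(Y_{p,T},Y_{p,C})$ are i.i.d. with law $F$. Because effects are unrestricted, $F$ can be any law on $\mathbb R^2$. Write
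$$\Delta_p=Y_{p,T}-Y_{p,C},\qquad \tau=E\Delta_p,\qquad \sigma^2=\operatorname{Var}(\Delta_p).$$
Throughout, "every $F$" means every $F$ with $\sigma^2<\infty$.

Attrition is independent of outcomes and assignment, and all statements condition on its pattern. The data are then three independent samples:

- $m$ complete pairs from $F$;
- $k_1$ treated singletons from the first marginal of $F$;
- $k_0$ control singletons from the second marginal of $F$.

### 2.2 Considered Estimators

**Paired estimator.** The mean $\hat\tau_{\rm pair}$ of the $m$ observed differences has MSE $\sigma^2/m$. Another estimator *dominates* it if its MSE is no larger for every $F$ and is smaller for some $F$.

**Singleton estimator.** The difference between the treated and control singleton means is $\hat\tau_{\rm single}$.

**Corrected paired estimator.** A *block* consists of $\ell\ge4$ complete pairs, a treated singleton with outcome $U$, and a control singleton with outcome $V$. Put $L=10^6$. From the first $\ell-1$ pairs, compute the mean difference $\bar\Delta$ and
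$$S=\sum_{p<\ell}(\Delta_p-\bar\Delta)^2,\qquad T=\sum_{p<\ell}(\Delta_p-\bar\Delta)^3,\qquad B=LS+\sum_{p<\ell}Y_{p,C}^2 .$$
Define
$$h_T(y)=\frac{S\,(y-\bar\Delta)}{B+(y-\bar\Delta)^2},\qquad h_C(y)=-\frac{Sy+\frac{\ell}{\ell+1}T}{B+y^2},$$
with both functions zero if $S=0$. The block's correction compares the two singletons with the held-out pair:
$$\xi=\frac{\ell}{\ell-1}\big[h_T(U)+h_C(V)\big]-\big[h_T(Y_{\ell,T})+h_C(Y_{\ell,C})\big].$$

Comparing a fitted function across held-out complete and incomplete observations is standard (see, e.g., Zrnic and Candès 2024). The form $y/(B+y^2)$, which limits the influence of extreme outcomes, is borrowed from Stein (1956).

Two further features replace distributional assumptions. The factor $\ell/(\ell-1)$ makes the unknown $\tau$ cancel from the cross term of the MSE, which reduces the problem to an inequality about $\ell$ points in the plane. The third-moment term $T$ makes that inequality hold even when a few pairs carry all the variation.

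To measure the gain, compute from all $\ell$ pairs
$$P=\sum_{p\le\ell}\Big(\Delta_p-\frac1\ell\sum_{i\le\ell}\Delta_i\Big)^2,\qquad R=\sum_{p\le\ell}Y_{p,C}^2,\qquad \Gamma=\frac{P^2}{LP+R},$$
with $\Gamma=0$ if $P=0$. Then $\gamma_\ell=E\Gamma$ is finite, and it is positive whenever $\sigma^2>0$.

**Lemma (Block correction).** For every $\ell\ge4$ and every $F$,
$$E\Big[\xi\sum_{p\le\ell}(\Delta_p-\tau)\Big]\le-\frac{\gamma_\ell}{80\ell},\qquad E\xi^2\le44\gamma_\ell,\qquad (E\xi)^2\le\frac{15\gamma_\ell}{\ell^2}.$$

*Proof.* See Appendix A.1.

### 2.3 Asymptotic precision as a function of attrition

Suppose $k_d/m\to\rho_d\in(0,\infty)$ for $d=0,1$. The large-sample benchmark is
$$V^*(F)=\inf_{u,v}\left\{\operatorname{Var}\big(\Delta-u(Y_T)-v(Y_C)\big)+\frac{\operatorname{Var}u(Y_T)}{\rho_1}+\frac{\operatorname{Var}v(Y_C)}{\rho_0}\right\},\tag{1}$$
where $u$ and $v$ are square integrable. This is the known nonparametric efficiency bound for this pattern of missing data (Berrett 2024). The proofs use only its definition.

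At attrition rate $q$, the model of Heß and Schmidt has $\rho_1=\rho_0=q/(1-q)$. Restricting (1) to $u(y)=\lambda y$ and $v(y)=-\lambda y$ gives $m$ times their oracle variance. So $V^*/m$ is at most that variance.

## 3 Results and Discussion

### 3.1 Illustration

**Estimated weights can do unbounded harm.** Let there be no treatment effect. Let each unit's outcome be $MA_p$ plus independent standard normal noise, where $A_p\in\{0,1\}$ is a fair coin shared by the pair. The paired estimator has MSE $2/m$ for every $M$.

With probability $2^{-(m+k_1+k_0)}$, the treated singletons have $A_p=1$ and all other observed units have $A_p=0$. The post-treatment weights of Heß and Schmidt use only within-pair differences and control outcomes. On this event they give $\hat\tau_{\rm single}$ a positive weight that does not depend on $M$, while $\hat\tau_{\rm single}$ equals $M$ plus noise. The MSE of their feasible estimator therefore diverges as $M\to\infty$.

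A known bound on the outcomes allows a simple remedy.

**Proposition 1 (Bounded outcomes).** Suppose outcomes lie in $[0,1]$, $m\ge3$, and $k_1,k_0\ge1$. Let $s^2$ be the unbiased sample variance of the observed differences, and define $\lambda$ by
$$\frac1\lambda=\frac m{m-1}+\frac{m(m+1)}{4(m-2)}\Big(\frac1{k_1}+\frac1{k_0}\Big).$$
Then $\hat\tau_{\rm pair}+\lambda s^2(\hat\tau_{\rm single}-\hat\tau_{\rm pair})$ has MSE at most
$$\frac{\sigma^2}{m}\Big(1-\frac{m-2}{m}\lambda\sigma^2\Big).$$

*Proof.* See Appendix A.2.

For example, 1,000 pairs with 20% attrition give $m=640$ and $k_1=k_0=160$. For a binary outcome with $\sigma^2=0.3$, the MSE falls by at least 9.9%.

This argument relies on a known upper bound for the variance of the singletons. In the unrestricted model no sample can certify such a bound, and the block correction is needed.

### 3.2 One singleton in each arm suffices for every distribution

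**Proposition 2 (Dominance).** Suppose the data contain $b$ disjoint blocks of size $\ell\ge4$, chosen without reference to outcomes, where $1\le b\le\ell^2$. Let
$$\tilde\tau=\hat\tau_{\rm pair}+\frac{\xi_1+\dots+\xi_b}{4800\,\ell\,m},\qquad c_0=\frac1{384000}.$$
Then, for every $F$,
$$\operatorname{MSE}(\tilde\tau)\le\frac{\sigma^2}{m}-\frac{c_0\,b\,\gamma_\ell}{\ell^2m^2}.$$
In particular, $\hat\tau_{\rm pair}$ is dominated whenever $m\ge4$ and $k_1,k_0\ge1$, with strict improvement at every $F$ with $\sigma^2>0$.

*Proof.* See Appendix A.3.

**Remark.** The outcomes themselves need not have any moments. The estimator depends on the ordering within each sample. Averaging over orderings removes this dependence and, by Jensen's inequality, preserves the bound.

### 3.3 The guarantee has no asymptotic cost

The gain in Proposition 2 is small, but it is available at every $F$. It can therefore offset the occasional mistakes of a more ambitious procedure.

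**Proposition 3 (Dominance with efficiency).** There is a family of estimators $\hat\tau^*$, defined for all $m\ge4$ and $k_1,k_0\ge1$ and not depending on $F$, with the following properties.

(a) At all these sample sizes and for every $F$, $\operatorname{MSE}(\hat\tau^*)\le\sigma^2/m$. The inequality is strict if $\sigma^2>0$.

(b) If $F$ has finite second moments, $m\to\infty$, and $k_d/m\to\rho_d\in(0,\infty)$, then
$$\limsup\; m\operatorname{MSE}(\hat\tau^*)\le V^*(F).$$

*Proof.* See Appendix A.4.

### 3.4 What cannot be improved

**Proposition 4 (Limits).** Suppose an estimator has MSE at most $\sigma^2/m$ for every finitely supported $F$. It equals $\hat\tau_{\rm pair}$ on every data set if any one of the following holds:

(a) $k_1=0$ or $k_0=0$;

(b) $m\le2$;

(c) it is unbiased for every finitely supported $F$.

In addition, no estimator dominates the two-sample difference in means of all observed units.

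*Proof.* See Appendix A.5.

Thus no number of singletons from one arm permits a uniform improvement, while one from each arm does once $m\ge4$. The difference $\Delta$ can be independent of $Y_C$, or of $Y_T$. It cannot be uncorrelated with both unless it is constant, because $\operatorname{Cov}(\Delta,Y_T)-\operatorname{Cov}(\Delta,Y_C)=\sigma^2$.

Part (c) separates these results from those of Brown and Cohen, whose improvements are unbiased. It also covers any cross-fitted estimator that is exactly unbiased.

## 4 Conclusion and discussion

Under independent attrition, ignorance of the outcome distribution does not justify dropping the singletons. Given four complete pairs and a singleton in each arm, they can be used without raising the MSE at any distribution, and without giving up asymptotic efficiency.

Propositions 2 and 3 establish what is possible and are not proposed for routine use. Their constants are very conservative, and the construction in Proposition 3 approaches efficiency slowly. Proposition 1 is directly usable for bounded outcomes.

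Two questions remain. For unbounded outcomes, the results do not decide the case of exactly three complete pairs with singletons in both arms. They also make no claim about finite-sample power. Testing may behave differently: in the normal common-mean model, the $t$-test based on one sample is admissible (Cohen and Sackrowitz 1977).

## Appendix A: Proofs

### A.1 Proof of Lemma (Block correction)

Put $\kappa=\ell/(\ell-1)\le4/3$. For $j\le\ell$, let $S_j,T_j,B_j$ be the quantities of Section 2.2 computed with pair $j$ held out. Let $h_{T,j}$ and $h_{C,j}$ be the resulting functions evaluated at pair $j$'s outcomes, and put $h_j=h_{T,j}+h_{C,j}$. Let $d_j$ be $\Delta_j$ minus the mean of the other differences.

**Step 1: Reduction to a deterministic inequality.** Steps 2–6 show that, for any $\ell$ points in the plane,
$$\sum_jd_jh_j\ge\frac\Gamma{80},\qquad h_{T,j}^2\le2\Gamma,\qquad h_{C,j}^2\le2\Gamma.\tag{2}$$

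Given the first $\ell-1$ pairs, $U$ has the law of $Y_{\ell,T}$ and $V$ has the law of $Y_{\ell,C}$. So (2) gives
$$E\xi^2\le8(\kappa+1)^2\gamma_\ell\le44\gamma_\ell,\qquad (E\xi)^2=\frac{(Eh_\ell)^2}{(\ell-1)^2}\le\frac{8\gamma_\ell}{(\ell-1)^2}\le\frac{15\gamma_\ell}{\ell^2}.$$

Let $Z=\sum_{p<\ell}(\Delta_p-\tau)$. The singleton part of $\xi$ is independent of $\Delta_\ell$. Hence
$$E[\xi(Z+\Delta_\ell-\tau)]=E\big[h_\ell\{\kappa Z-Z-(\Delta_\ell-\tau)\}\big]=-E[h_\ell d_\ell].$$
By exchangeability and (2), this is at most $-\gamma_\ell/(80\ell)$.

**Step 2: Normalization.** If $P=0$, every term in (2) vanishes. Multiplying all outcomes by $c\ne0$ multiplies both sides of each inequality by $c^2$, so assume $P=1$. Let $\delta_j$ be $\Delta_j$ minus the mean of all $\ell$ differences, and set
$$y_j=Y_{j,C},\qquad \mu=\sum_j\delta_j^3,\qquad t=R/L,\qquad N=1+t,\qquad N_j=S_j+t.$$
Then $\Gamma=1/(LN)$. Expanding around the leave-one-out mean gives
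$$d_j=\kappa\delta_j,\qquad S_j=1-\kappa\delta_j^2,\qquad T_j=\mu+\frac{3\delta_j}{\ell-1}-\frac{\ell(\ell+1)}{(\ell-1)^2}\delta_j^3.\tag{3}$$
Note also that
$$|d_j|\le\sqrt\kappa<1.2,\qquad |T_j|\le S_j^{3/2},\qquad N_j=S_jN+t\kappa\delta_j^2\ge S_jN.\tag{4}$$
When $S_j=0$, any term with a factor $S_j$ or $T_j$ is read as zero.

For $S_j>0$, put $\zeta_j=y_j+\mathrm i\sqrt{B_j}$, so that $|\zeta_j|^2=LN_j$. Then
$$h_{T,j}=S_j\operatorname{Re}\frac1{\zeta_j+d_j},\qquad h_{C,j}=-S_j\operatorname{Re}\frac1{\zeta_j}-\frac{\ell}{\ell+1}\frac{T_j}{LN_j}.$$

**Step 3: The upper bounds in (2).** By (4), $S_j^2/(LN_j)\le\Gamma$ and $|h_{C,j}|\le(1+L^{-1/2})S_j/\sqrt{LN_j}$. So $h_{C,j}^2\le2\Gamma$.

If $t\le1$, then $h_{T,j}^2\le S_j^2/B_j\le1/L\le2\Gamma$. If $t>1$, then $|\zeta_j|\ge1000$, so $|\zeta_j+d_j|^2\ge|\zeta_j|^2/2$ and again $h_{T,j}^2\le2\Gamma$.

**Step 4: The summands.** Let
$$\phi_j=-\operatorname{Re}\frac1{\zeta_j(\zeta_j+d_j)}.$$
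This is the average slope of $x/(B_j+x^2)$ between $y_j$ and $y_j+d_j$. The minimum slope of that function is $-1/(8B_j)$, so
$$LS_j\phi_j\ge-1/8.\tag{5}$$

Since $\sum_j\delta_j=0$, we have $\sum_jd_jh_j=(\kappa^2/L)\sum_jG_j$, where
$$G_j=L\delta_j^2S_j\phi_j+\frac{\ell-1}{\ell+1}\,\delta_j\Big(\frac\mu N-\frac{T_j}{N_j}\Big).\tag{6}$$
It suffices to prove that $\sum_jG_j\ge1/(80N)$.

For $N_j>0$, write $\omega_j=\delta_j^2/N_j$ and $e_j=1-LN_j\phi_j$. Substituting (3) and $N_j=N-\kappa\delta_j^2$ into (6) gives
$$G_j=\omega_j\Big[\frac{\ell-2}{\ell+1}-\frac{\ell}{\ell+1}\frac{\mu\delta_j}{N}-S_je_j\Big].\tag{7}$$

If $d_j$ were zero, $e_j$ would equal $2y_j^2/(LN_j)$. Restoring $d_j$ changes it by at most $|d_j|/|\zeta_j+d_j|$. If $N_j\ge0.01$, then $|\zeta_j|\ge100$, and therefore
$$e_j\le\frac{2y_j^2}{LN_j}+\frac1{80}.\tag{8}$$

**Step 5: The case in which every $N_j\ge0.01$.** The first part is the classical secant argument for orthogonal polynomials. The quadratic $\pi(x)=x^2-\mu x-1/\ell$ satisfies
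$$\sum_j\pi(\delta_j)=\sum_j\delta_j\pi(\delta_j)=0.$$
Its roots $x_-<x_+$ lie in $[\min_j\delta_j,\max_j\delta_j]$, because $\sum_j(\delta_j-x_\mp)^2(\delta_j-x_\pm)=0$.

The function $x^2/(N-\kappa x^2)$ is convex on that interval and equals $\omega_j$ at $\delta_j$. After subtracting its secant through $x_-$ and $x_+$, it has the same sign as $\pi$. Hence $\sum_j\omega_j\pi(\delta_j)\ge0$. It follows that
$$\begin{aligned}
\sum_j\omega_j\big[(\ell-2)N-\ell\mu\delta_j\big]&\ge\sum_j\omega_j\big[(\ell-2)N-\ell\delta_j^2+1\big]\\
&=\sum_j\omega_j\big[(\ell-2)N_j+S_j\big]\ge\ell-2.
\end{aligned}$$

Next, (4) and the arithmetic–geometric mean inequality give $N_j^2\ge4S_jNt\kappa\delta_j^2$. Since $\sum_jy_j^2/L=t$, (8) yields
$$\sum_j\omega_jS_je_j\le\sum_j\frac{2\delta_j^2S_j}{N_j^2}\frac{y_j^2}{L}+\frac1{80}\sum_j\frac{\delta_j^2S_j}{N_j}\le\frac1{2\kappa N}+\frac1{80N}.$$
If $t=0$, the first sum is simply zero.

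Combining these bounds with (7),
$$N\sum_jG_j\ge\frac{\ell-2}{\ell+1}-\frac{\ell-1}{2\ell}-\frac1{80}\ge\frac1{80}.$$
The last inequality holds because the difference of the first two fractions equals $1/40$ at $\ell=4$ and increases with $\ell$.

**Step 6: The case in which some $N_j<0.01$.** Call this index 1, and change all signs if necessary so that $\delta_1>0$. Then $S_1<0.01$ and $t<0.01$. By (3),
$$\delta_1>0.86,\qquad \sum_{j\ge2}\delta_j^2<0.26,\qquad 1\ge\mu\ge0.86^3-0.26^{3/2}>0.5.$$

For $j\ge2$ we have $N_j\ge S_j>0.65$, so (8) gives $e_j<0.05$. We also have $\delta_j\le\sqrt{S_1}<0.1$, since the mean of $\delta_2,\dots,\delta_\ell$ is negative. The bracket in (7) is thus at least $0.4-0.1-0.05$, and $G_j\ge0$.

For index 1, (4), (5) and (6) give
$$G_1\ge\delta_1\Big[-\frac18+\frac35\Big(\frac{0.5}{1.01}-0.1\Big)\Big]>0.09>\frac1{80N}.$$
This proves (2). $\square$

### A.2 Proof of Proposition 1 (Bounded outcomes)

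Let $Z=\hat\tau_{\rm pair}-\tau$, and let $\kappa_4\ge-2\sigma^4$ be the fourth cumulant of $\Delta$. The standard moment formulas are
$$E[s^2Z^2]=\frac{\sigma^4}m+\frac{\kappa_4}{m^2},\qquad Es^4=\frac{m+1}{m-1}\sigma^4+\frac{\kappa_4}m.$$
For $m\ge3$ they imply
$$E[s^2Z^2]\ge\frac{m-2}{m^2}\sigma^4,\qquad Es^4\le\frac{m(m+1)}{m-2}E[s^2Z^2].$$

The singleton estimator is unbiased and independent of the complete pairs. Its variance is at most $(1/k_1+1/k_0)/4$. Also $s^2\le m/(m-1)$. The change in MSE is therefore
$$-2\lambda E[s^2Z^2]+\lambda^2E[s^4Z^2]+\lambda^2\operatorname{Var}(\hat\tau_{\rm single})Es^4\le-\lambda E[s^2Z^2].\qquad\square$$

### A.3 Proof of Proposition 2 (Dominance)

Put $a=1/(4800\ell)$. The corrections are i.i.d., and each is independent of the pairs outside its block. By the Lemma and $b\le\ell^2$,
$$\begin{aligned}
m^2\Big(\frac{\sigma^2}m-\operatorname{MSE}(\tilde\tau)\Big)&\ge\frac{2ab\gamma_\ell}{80\ell}-a^2\Big(44b+\frac{15b^2}{\ell^2}\Big)\gamma_\ell\\
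&\ge b\gamma_\ell\Big(\frac a{40\ell}-60a^2\Big)=\frac{c_0b\gamma_\ell}{\ell^2}.\qquad\square
\end{aligned}$$

### A.4 Proof of Proposition 3 (Dominance with efficiency)

A pilot sample selects a mean-zero correction from a finite list. The block corrections then cover the expected cost of a wrong selection.

**Step 1: Candidate corrections.** Enumerate all triples $(u_i,v_i,w_i)$, $i\ge1$, of the following kind. The functions $u_i,v_i$ are finite rational combinations of indicators of bounded intervals with rational endpoints. The function $w_i$ is the indicator of $[-M_i,M_i]$ for a positive integer $M_i$. Put $H_i=u_i(Y_T)+v_i(Y_C)$ and $W_i=w_i(Y_C)$.

Consider a *main sample* of $m'$ complete pairs and $k_1',k_0'$ singletons. Let $\bar H_i,\bar W_i$ be means over its complete pairs. Let $\bar H_i^*,\bar W_i^*$ be the singleton counterparts, which average $u_i$ over treated singletons and $v_i,w_i$ over control singletons. Define
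$$g_i=\bar W_i\bar H_i^*-\bar H_i\bar W_i^*.$$
Independence gives $Eg_i=0$ and
$$E\Big[g_i\sum_{p\in\rm main}(\Delta_p-\tau)\Big]=-C_i,\qquad C_i=E[\Delta H_i]\,EW_i-E[\Delta W_i]\,EH_i.$$
Adding $(m'/m)g_i$ to $\hat\tau_{\rm pair}$ therefore lowers its MSE by $(m'/m^2)\Lambda_i$, where
$$\Lambda_i=2C_i-m'\operatorname{Var}(g_i).$$
Set $g_0=0$ and $\Lambda_0=0$.

Let $\Sigma$ and $\Sigma^*$ be the covariance matrices of $(\bar W_i,\bar H_i)$ and $(\bar W_i^*,\bar H_i^*)$, and let $z=(EH_i,-EW_i)^\top$. Then
$$\operatorname{Var}(g_i)=z^\top(\Sigma+\Sigma^*)z+\Sigma_{11}\Sigma^*_{22}+\Sigma_{22}\Sigma^*_{11}-2\Sigma_{12}\Sigma^*_{12}.\tag{9}$$

**Step 2: Splitting the data.** Fix an integer $J\ge4$, and suppose $k_1,k_0\ge m/J$. An integer $\ell\ge J$, depending only on $J$, is chosen in Step 5. Split the data into four disjoint parts:

- $\ell^2$ blocks of size $\ell$;
- a *screening sample* of $\ell-1$ complete pairs;
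- a *pilot sample* of $\lceil m/J\rceil$ complete pairs;
- the main sample, consisting of everything else.

There is a threshold $m_J$ such that, for $m\ge m_J$, this split is possible with $m'\ge(1-2/J)m$ and $k_d'\ge m/(2J)$.

Choose $M$ so that the first $J$ triples vanish outside $[-M,M]$, and put
$$A=\{\min(|Y_T|,|Y_C|)\le M\},\qquad Q=E[(1+\Delta^2)\mathbf 1_A].$$
The constants $K,K_1,K_2$ below depend only on $J$. In particular, they do not depend on $\ell$, $F$, or the sample sizes.

**Step 3: Selection.** Let $\hat\Lambda_i$ be $\Lambda_i$ evaluated at the pilot's empirical distribution, and let $\eta=\max_{1\le i\le J}|\hat\Lambda_i-\Lambda_i|$. Then
$$E\eta^2\le K_1Q/m.\tag{10}$$

To see this, note from (9) that $m'\operatorname{Var}(g_i)$ is a polynomial in the means of bounded functions that vanish outside $A$. Its coefficients are bounded in terms of $J$. The pilot estimates each of these means, as well as $E[\Delta H_i]$ and $E[\Delta W_i]$, with MSE at most $KQ/m$.

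For the products in $C_i$, use $\hat x\hat y-xy=(\hat x-x)\hat y+x(\hat y-y)$, where $x$ is the moment involving $\Delta$. Here $|\hat y|\le K$, $x^2\le KQ$, and $E(\hat y-y)^2\le K/m$. Summing over $i\le J$ proves (10).

Let $I$ be the first maximizer of $\hat\Lambda_i$ over $1\le i\le J$ if the maximum exceeds $1/J$. Otherwise let $I=0$. With $\Lambda^*=\max_{0\le i\le J}\Lambda_i$,
$$\Lambda_I\ge(\Lambda^*-2/J)_+-2J\eta^2.\tag{11}$$
Indeed, if $\eta\le1/J$, then $\Lambda_I\ge0$ and $\Lambda_I\ge\Lambda^*-2/J$. If $\eta>1/J$, then $\Lambda_I\ge\Lambda^*-2\eta\ge\Lambda^*-2J\eta^2$.

**Step 4: Screening.** Say that $\ell-1$ pairs, with mean difference $\bar\Delta$, *pass* if
$$\sum(\Delta_p-\bar\Delta)^2\ge\ell/J\qquad\text{and}\qquad\sum(\Delta_p^2+Y_{p,C}^2)\le J\ell.$$
Let $\beta$ be the probability of passing. Then
$$\ell\beta Q\le K_2\gamma_\ell.\tag{12}$$

To prove this, take $\ell$ pairs. Suppose that some pair $j$ lies in $A$ and the others pass. Then $\ell\le JP$ and $d_j^2\le2P$, and the squared mean of the other differences is at most $2J$. Consequently,
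$$\Delta_j^2\le4P+4J,\qquad R\le J\ell+2M^2+2\Delta_j^2,\qquad \sum_p(1+\Delta_p^2)\le(J+1)\ell+\Delta_j^2.$$
Since $1\le\ell\le JP$, both $R$ and $\sum_p(1+\Delta_p^2)$ are at most $KP$. The first of these bounds gives $\Gamma\ge P/(L+K)$.

Hence, for any $\ell$ pairs,
$$\sum_j(1+\Delta_j^2)\,\mathbf 1\{\text{pair }j\in A,\text{ the others pass}\}\le K_2\Gamma.$$
Taking expectations gives (12).

**Step 5: Dominance.** Let $\tilde\tau$ be the estimator of Proposition 2 with $b=\ell^2$, and define
$$\hat\tau_J=\tilde\tau+\frac{m'}m\,g_I\,\mathbf 1\{\text{the screening sample passes}\}.$$
The added term has mean zero given all data outside the main sample. It is therefore uncorrelated with every term of $\tilde\tau$ except the main sample's differences. Proposition 2 and Step 1 give
$$\sigma^2-m\operatorname{MSE}(\hat\tau_J)\ge\frac{c_0\gamma_\ell}m+\frac{m'}m\,\beta\,E\Lambda_I.$$

By (10) and (12), the negative term in (11) costs at most $2JK_1K_2\gamma_\ell/(\ell m)$. Choose $\ell\ge\max(J,\,4JK_1K_2/c_0)$. Then, for every $F$,
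$$\sigma^2-m\operatorname{MSE}(\hat\tau_J)\ge\frac{c_0\gamma_\ell}{2m}+\frac{m'}m\,\beta\,(\Lambda^*-2/J)_+.\tag{13}$$

Take the thresholds $m_J$ to be strictly increasing integers. Given the sample sizes, let $J$ be the largest index with $m_J\le m$. Set $\hat\tau^*=\hat\tau_J$ if this index exists and $k_1,k_0\ge m/J$. Otherwise use Proposition 2 with $\ell=4$ and $b=1$. Part (a) follows.

**Step 6: Efficiency.** If $\sigma^2=0$, part (a) already gives MSE zero. So fix $F$ with finite second moments and $\sigma^2>0$.

Along the sequence in (b), $J$ and $\ell$ tend to infinity, $m'/m\to1$, and $k_d'/m\to\rho_d$. The law of large numbers gives $\beta\to1$. For fixed $i$, (9) shows that $\sigma^2-\Lambda_i$ converges to the objective in (1) evaluated at
$$u=(EW_i)\,u_i,\qquad v=(EW_i)\,v_i-(EH_i)\,w_i.$$
By (13), $\limsup m\operatorname{MSE}(\hat\tau^*)$ is at most this value for every $i$.

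Holding $(u_i,v_i)$ fixed and letting $M_i\to\infty$ gives the objective at $(u_i,v_i)$, since additive constants do not affect it. These step functions are dense in $L^2$ of each marginal, and the objective is continuous in $L^2$. This proves (b). $\square$

### A.5 Proof of Proposition 4 (Limits)

Write the competing estimator as $\hat\tau_{\rm pair}+g$. For every finitely supported $F$,
$$E\big[g^2+2g(\hat\tau_{\rm pair}-\tau)\big]\le0.\tag{14}$$

**Part (a).** This is the stepwise Bayes argument of Meeden, Ghosh, and Vardeman (1985). By symmetry, assume $k_1=0$. If $g$ is not identically zero, choose a data set with $g\ne0$ whose differences take the fewest distinct values, say $t_1,\dots,t_s$.

Let $Y_C$ be uniform on the control outcomes in that data set. Independently, let $\Delta=t_i$ with probability $\theta_i$. By minimality, only samples containing all $s$ values contribute to (14).

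Integrate (14) over the simplex against $\prod_i\theta_i^{-1}d\theta$, using a point mass if $s=1$. Each contributing sample yields a proper Dirichlet distribution, under which $\tau$ has mean $\hat\tau_{\rm pair}$. The cross term vanishes and the squared term is positive, a contradiction.

The same argument proves the final assertion of the proposition. Take $Y_T$ and $Y_C$ independent, minimize the total number of distinct outcomes in the two arms, and integrate over both simplices. The posterior mean of $\tau$ is then the two-sample difference in means.

**Part (b).** A data set whose differences are all equal has positive probability under some finitely supported $F$ with constant $\Delta$. The paired estimator has zero risk there, so $g=0$ on that data set. This settles $m=1$.

If $m=2$ and $\Delta_1\ne\Delta_2$, choose a finitely supported $F$ that gives the data positive probability and makes $\Delta$ uniform on these two values. Every possible sample has either $g=0$ or $\hat\tau_{\rm pair}=\tau$. So (14) forces $Eg^2=0$.

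**Part (c).** The argument adapts the induction of Godambe and Joshi (1965). Among data sets with $g\ne0$, choose one with the smallest number $j$ of nonzero differences. Let $z_1,\dots,z_s$ be its distinct complete pairs with nonzero difference. Let $F_0$ be uniform on the points $(y,y)$, where $y$ ranges over all outcomes in that data set.

For $\theta_i>0$ and small $\varepsilon$, let $F$ put mass $\varepsilon\theta_i$ on $z_i$ and distribute the remaining mass according to $F_0$. Regard all $m+k_1+k_0$ pairs as drawn in full.

On $\{g\ne0\}$, at least $j$ complete pairs come from the $z_i$. Apart from an event of probability $O(\varepsilon^{j+1})$, exactly $j$ do and all other pairs come from $F_0$. Group these samples by the multiplicities $\nu=(\nu_1,\dots,\nu_s)$ of the $z_i$. Then
$$Eg=\varepsilon^j\sum_{|\nu|=j}c_\nu\theta^\nu+O(\varepsilon^{j+1}),$$
where the $c_\nu$ do not depend on $\theta$ or $\varepsilon$. Unbiasedness forces every $c_\nu$ to be zero.

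On these samples $\hat\tau_{\rm pair}$ depends only on $\nu$, so $E[g\hat\tau_{\rm pair}]=O(\varepsilon^{j+1})$. But $Eg^2$ is at least a positive multiple of $\varepsilon^j$. Since $Eg=0$, this contradicts (14) for small $\varepsilon$. $\square$
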